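# A Five-Sixths Law for Self-Tuned Local Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local modal regression selects its response bandwidth by minimizing an estimated asymptotic variance. We determine how far outliers can move the fit when they also take part in this selection. The errors are symmetric and independent of the covariate, the pilot fit is robust and sufficiently accurate, and the search for the response bandwidth has no upper limit. The covariate bandwidth $h_1$ is nonrandom, and $k=o(nh_1)$ of the $n$ responses are altered arbitrarily. For the Gaussian kernel and $N(0,\sigma^2)$ errors, the largest displacement is asymptotically an explicit design factor times $\{3/(2e)\}^{1/6}\sigma(k/n)^{5/6}$, even when $k=1$. Every smooth kernel with a convex weight function has the same exponent, and none lowers the constant by as much as six percent. The exponent falls to $3/4$ for errors with eight moments and negative excess kurtosis at which least squares beats every finite bandwidth. Among all smooth unimodal kernels, the best order under normal errors is $(k/n)\{\log(n/k)\}^{1/2}$, up to terms negligible against the standard error. Kernels with a parabolic top attain it.

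**Key words:** Adaptive tuning; Local polynomial regression; Maximum bias; M-estimator; Modal regression.

## 1 Introduction

Local modal regression (Yao, Lindsay, and Li, 2012) fits a local polynomial by maximizing a kernel estimate of the residual density. Besides the usual bandwidth $h_1$, it has a response bandwidth $h_2$, chosen to minimize an estimated asymptotic variance. A finite $h_2$ gives a bounded score and $h_2=\infty$ gives least squares, so the method can resist heavy tails and still be fully efficient under normal errors. Tuning by estimated variance goes back to Huber (1964, Proposal 3) and Jaeckel (1971), and is used by Wang et al. (2007) and Wang et al. (2013), among others. Its theory is mainly concerned with the limit law or the risk under a fixed error distribution (Arcones, 2005; Chichignoud and Lederer, 2014).

Under normal errors the selected $h_2$ diverges, so the bound on the score disappears. Large outliers are then restrained only by their own contribution to the estimated variance. How far can $k$ outliers move the fit, given that they help to choose $h_2$?

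Existing results do not answer this question. The maximum bias and sensitivity results of Martin and Zamar (1993) and Ke and Avella Medina (2026) concern tuning constants that are preset or tied to a scale estimate. The thresholds in the corrupted regression results of Zhao and Wan (2023) are also preset. Gervini and Yohai (2002) are closest in spirit. They obtain full efficiency from a different adaptive cutoff, bound the breakdown point, and compute the point-mass maximum bias numerically. A fractional power appears in the square-root bias law of Yohai and Zamar (1997), but there it is caused by leverage points. We know of no sharp result for the variance-minimizing rule.

In this paper we give one. We assume symmetric errors independent of the covariate, an accurate robust pilot, a nonrandom $h_1$, and a sufficiently wide search range for $h_2$. For kernels with a convex weight function and $1\le k=o(nh_1)$, we find the largest displacement exactly to first order. It is proportional to $(k/n)^{5/6}$ under normal errors and to $(k/n)^{3/4}$ under uniform errors, so lighter tails make the procedure less robust. For normal errors we also find the best order over all smooth unimodal kernels, up to terms negligible against the standard error.

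Section 2 defines the estimator and gives its sensitivity. Section 3 treats the choice of kernel and search range, and Section 4 discusses the scope of the results. The Appendix lists the conditions and contains all proofs.

## 2 Self-Tuned Local Modal Regression

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent observations from $Y=m(X)+\epsilon$. Here $X$ has density $f$, and $\epsilon$ is symmetric and independent of $X$, with variance $\sigma^2$. For $0\le v\le p$, the local modal estimator of $m^{(v)}(x_0)$ is $\hat m_v=v!\hat\beta_v$, where $(\hat\beta_0,\dots,\hat\beta_p)$ is a global maximizer of

$$\sum_{i=1}^n K\Big(\frac{x_i-x_0}{h_1}\Big)\,\phi\Big(\frac{y_i-\sum_{l=0}^p\beta_l(x_i-x_0)^l}{h_2}\Big).\tag{2.1}$$

For $h_2=\infty$ it is defined to be the local least squares estimator.

Define the score $\psi$ and the *weight function* $w$ of the kernel density $\phi$ by

$$\psi(t)=\phi'(t)/\phi''(0)=t\,w(t^2),\qquad \psi_h(z)=z\,w(z^2/h^2),\qquad \psi_\infty(z)=z.$$

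The Gaussian kernel has $w(u)=e^{-u/2}$. The asymptotic variance of $\hat m_v$ depends on $h_2$ through $V(h_2)$, where

$$V(h)=G(h)/F(h)^2,\qquad G(h)=\mathrm E\,\psi_h(\epsilon)^2,\qquad F(h)=\mathrm E\,\psi_h'(\epsilon).\tag{2.2}$$

The ratio $V/\sigma^2$ is the function $R$ of Yao et al. (2012).

### 2.1 The bandwidth rule and its sensitivity

Let $\hat\epsilon_1,\dots,\hat\epsilon_n$ be the residuals from a pilot fit $\hat m_I$. Replacing the expectations in (2.2) by averages over these residuals gives $\hat G$, $\hat F$ and $\hat V$, with $\hat V=\infty$ when $\hat F=0$. The selected bandwidth is

$$\hat h_2\in\arg\min\{\hat V(h):\ \underline h\le h\le\bar h_n\}.\tag{2.3}$$

Here $\underline h>0$ is fixed and $\bar h_n\to\infty$. The choice $\bar h_n=\infty$ is allowed, and then $h=\infty$ is a candidate. An unbounded range is necessary for full efficiency under normal errors, where $V(h)>\sigma^2$ for every finite $h$.

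Let $\mathcal C_k$ be the set of vectors $y^*$ that differ from $y=(y_1,\dots,y_n)$ in at most $k$ entries. Write $\hat m_v(y^*)$ for the estimate obtained when the pilot, the rule (2.3) and the fit (2.1) are all computed from $y^*$. Ties may be broken in any way. We study

$$D_n=\sup_{y^*\in\mathcal C_k}|\hat m_v(y^*)-\hat m_v(y)|,\tag{2.4}$$

which is the $k$-sensitivity of Ke and Avella Medina (2026), restricted to responses.

Put $U(x)=(1,x,\dots,x^p)^T$ and $S=\int UU^TK$. Let $K_v^*(x)$ be the $(v+1)$th entry of $S^{-1}U(x)K(x)$, the equivalent kernel of Fan and Gijbels (1996). Define

$$\tau=\frac kn,\qquad \Lambda_n=\frac{v!\,\|K_v^*\|_\infty}{f(x_0)h_1^{v+1}},\qquad s_n=(nh_1^{2v+1})^{-1/2}.$$

The standard error of $\hat m_v$ has order $s_n$.

### 2.2 Theoretical properties

Conditions (A1)–(A7) are listed in the Appendix. Besides smoothness, they require eight error moments, $1\le k=o(nh_1)$, and a pilot whose root mean squared error is $o_p(\tau^{1/3})$ uniformly over $\mathcal C_k$. Lemma A.4 exhibits such a pilot.

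We begin with error laws at which least squares is the best member of the family:

$$V(h)>\sigma^2\ \text{ for }\underline h\le h<\infty,\qquad V(h)-\sigma^2\sim c\,h^{-2j}\ \text{ as }h\to\infty,\tag{2.5}$$

where $c>0$ and $j\in\{1,2\}$.

**Theorem 2.1.** *Assume (A1)–(A7) and (2.5), and let $w$ be convex. Put $q=2j+2$, and suppose that $\bar h_n\tau^{1/q}\to\infty$. Then*

$$D_n=\{1+o_p(1)\}\,\gamma\,\Lambda_n\,\tau^{1-1/q},\tag{2.6}$$

*where $\gamma=(jcA_j)^{1/q}$ and*

$$A_j=\sup_{u>0:\ w(u)>0}\frac{u^{j-1}w(u)^{2j+1}}{2|w'(u)|}\in(0,\infty).$$

The exponent has a simple interpretation. Outliers of size $z$ add about $\tau z^2$ to the estimated variance, while a bandwidth small enough to suppress them costs about $cz^{-2j}$. The rule therefore tolerates outliers up to $z\asymp\tau^{-1/q}$. The theorem shows that no configuration, however many scales it mixes, does asymptotically more harm than a single cluster at this scale.

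Write $\kappa_4=\mathrm E\epsilon^4-3\sigma^4$.

**Corollary 2.1.** *Assume (A1)–(A7), let $\phi$ be the Gaussian kernel, and let $\bar h_n=\infty$.*

*(a) If $\epsilon\sim N(0,\sigma^2)$, then*

$$D_n=\{1+o_p(1)\}\,\Lambda_n\Big(\frac{3}{2e}\Big)^{1/6}\sigma\,\tau^{5/6}.$$

*(b) If $\kappa_4<0$ and $V(h)>\sigma^2$ for $\underline h\le h<\infty$, then*

$$D_n=\{1+o_p(1)\}\,\Lambda_n|\kappa_4|^{1/4}\tau^{3/4}.$$

*This applies to uniform errors, for which $|\kappa_4|=6\sigma^4/5$.*

In (a), the least favorable outliers lie about $1.163\,\sigma\tau^{-1/6}$ from the curve. The rule responds with $\hat h_2\approx(12\sqrt e)^{1/6}\sigma\tau^{-1/6}$, which leaves each outlier the weight $e^{-1/4}$. In (b), they are just large enough to cancel the negative excess kurtosis, and they keep essentially full weight. Neither attack requires knowledge of the realized errors.

The phenomenon disappears when some finite bandwidth improves on least squares.

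**Theorem 2.2.** *Assume (A1)–(A3) and (A5)–(A7). Let $\epsilon$ be independent of $X$, with a symmetric density that is strictly decreasing on $[0,\infty)$. Suppose that $V(h')<\sigma^2\le\infty$ for some finite $h'\ge\underline h$. Then $\sup_{\mathcal C_k}\hat h_2=O_p(1)$ and $D_n=O_p(s_n+\Lambda_n\tau)$.*

### 2.3 The number of outliers that can be tolerated

Take $p=1$, $v=0$, $h_1\asymp n^{-1/5}$ and $\bar h_n=\infty$. Then $s_n\asymp n^{-2/5}$, and the window contains of the order of $n^{4/5}$ observations. Table 1 follows from Theorems 2.1 and 2.2 and from Theorem 3.1 below, under their conditions.

Table 1: Tolerated numbers $k$ of outliers. The first three rows are necessary and sufficient, and the last is sufficient.

| Errors and kernel | $D_n=O_p(n^{-2/5})$ | $D_n=o_p(1)$ |
|---|---|---|
| Uniform, convex weight | $O(n^{1/5})$ | $o(n^{11/15})$ |
| Normal, convex weight | $O(n^{7/25})$ | $o(n^{19/25})$ |
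| Normal, parabolic top | $O(n^{2/5}/\sqrt{\log n})$ | $o(n^{4/5}/\sqrt{\log n})$ |
| As in Theorem 2.2 | $O(n^{2/5})$ | $o(n^{4/5})$ |

For the Gaussian kernel and normal errors, one outlier can move the fit by order $n^{-19/30}$. Its effect on the fit is negligible against the standard error, but exceeds the order $n^{-4/5}$ associated with a bounded score.

## 3 Choice of Kernel and Search Range

### 3.1 Kernels with convex weight

Within the class covered by Theorem 2.1, the kernel matters very little.

**Corollary 3.1.** *Assume (A1)–(A7), normal errors and $\bar h_n=\infty$. For every convex $w$, (2.6) holds with $q=6$ and*

$$\gamma^6=6\sigma^6w'(0)^2\sup_{u>0:\ w(u)>0}\frac{u\,w(u)^5}{|w'(u)|}\ \ge\ \Big(\frac56\Big)^5\sigma^6.$$

Table 2: The constant in the five-sixths law.

| Kernel | $w(u)$ | $(\gamma/\sigma)^6$ | $\gamma/\sigma$ |
|---|---|---|---|
| Cauchy | $(1+u)^{-2}$ | $2(6/7)^7$ | 0.938 |
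| Gaussian | $e^{-u/2}$ | $3/(2e)$ | 0.906 |
| Triweight (Tukey's bisquare score) | $(1-u)_+^2$ | $1.2\,(0.9)^9$ | 0.880 |
| Lower bound | | $(5/6)^5$ | 0.859 |

### 3.2 The best order over all kernels

Outside that class, the kernel can change the rate. We say that $\phi$ has a *parabolic top* if $w=1$ on $[0,1]$. For example, $w$ may decrease smoothly from 1 to 0 on $[1,4]$. Put $l_n=\{\log(1/\tau)\}^{1/2}$.

**Theorem 3.1.** *Assume (A1)–(A7), normal errors and $\bar h_n=\infty$.*

*(a) For every kernel satisfying (A5), there is $c_0>0$ such that $D_n\ge c_0\Lambda_n\tau l_n-o_p(s_n)$ with probability tending to one.*

*(b) If $\phi$ has a parabolic top, then $D_n=O_p(\Lambda_n\tau l_n)+o_p(s_n)$.*

### 3.3 A slowly growing upper limit

One can also keep the Gaussian kernel and restrict the search.

**Theorem 3.2.** *Assume (A1)–(A7), $\bar h_n<\infty$, and $V(h)>\sigma^2$ for $\underline h\le h<\infty$. Then $D_n=O_p(\Lambda_n\tau\bar h_n)+o_p(s_n)$.*

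Neither modification costs first-order efficiency. In Theorems 2.1, 3.1 and 3.2, the estimate from the unaltered sample differs from local least squares by $o_p(s_n)$; see Lemmas A.1(c) and A.3.

## 4 Discussion

Under the conditions of Theorem 2.1, the curve that measures efficiency also determines robustness. The order and coefficient of $V(h)-\sigma^2$ at infinity, together with the weight function, fix the worst effect of outliers. The excess over linear sensitivity grows slowly, like $(n/k)^{1/6}$ at the normal model. Our results are asymptotic, and we have not assessed their accuracy in small samples.

The results concern minimization over an unbounded range, which is what the full efficiency property requires. The grid that Yao et al. (2012) suggest for computation stops near $2.97\hat\sigma$. A fixed limit of this size keeps the score bounded and raises the normal variance by about 1.6 percent. Theorem 2.1 does not apply to it, and describes what happens when the limit is removed.

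We have not treated a data-dependent $h_1$ or errors that depend on $X$. Nor do we give the sensitivity at boundary error laws, where a finite bandwidth ties with least squares for the minimum variance or where $V(h)-\sigma^2=o(h^{-4})$.

## APPENDIX: PROOFS

**Technical Conditions:**

(A1) $m$ has a continuous $(p+1)$th derivative near $x_0$. The density $f$ is continuous at $x_0$, with $f(x_0)>0$.

(A2) $K$ is a symmetric probability density, supported by and continuous on $[-1,1]$.

(A3) $h_1$ is nonrandom, $h_1\to0$, $nh_1^{2p+3}=O(1)$, and $1\le k=o(nh_1)$.

(A4) $\epsilon$ is independent of $X$, has a symmetric density that is positive near 0, and satisfies $\mathrm E\epsilon^8<\infty$.

(A5) $\phi$ is an even density with $\phi''(0)<0$. The weight $w$ is nonnegative, nonincreasing, $C^1$ on $[0,\infty)$ and $C^4$ near 0. The function $\psi'$ is Lipschitz, and $t\psi'(t)$ is bounded.

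(A6) Uniformly over $y^*\in\mathcal C_k$, the pilot errors $\Delta_i=m(x_i)-\hat m_I(x_i)$ satisfy $\max_i|\Delta_i|=O_p(1)$ and $n^{-1}\sum_i\Delta_i^2=o_p(\tau^{2/3})$.

(A7) $\underline h>0$ is fixed, and $\bar h_n\le\infty$ is nonrandom with $\bar h_n\to\infty$.

Throughout, $N=nh_1$, $\lambda=h^{-2}$ and $\hat\lambda=\hat h_2^{-2}$. Given $y^*$, let $\mathcal O$ be a set of exactly $k$ indices that contains the altered ones. Then $\hat\epsilon_i=\epsilon_i+\Delta_i$ for $i\notin\mathcal O$. Put

$$\Omega(h)=n^{-1}\sum_{i\in\mathcal O}\psi_h(\hat\epsilon_i)^2.$$

All $O_p$ and $o_p$ terms are uniform in $y^*$, in $\mathcal O$, and in the stated range of $h$. Outer probability is understood where necessary, and $C$ denotes a generic constant.

By (A5), $w$ is integrable and monotone, so $uw(u)$ and $\psi$ are bounded. The functions $\psi'$ and $w'$ are also bounded, since $\psi'(\sqrt u)=w(u)+2uw'(u)$. Put $a=-w'(0)$ and $a_2=w''(0)/2$. Taylor's formula near 0 and boundedness elsewhere give, for all $u\ge0$,

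$$w(u)^2=1-2au+(a^2+2a_2)u^2+O(u^3),\qquad \psi'(\sqrt u)=1-3au+5a_2u^2+O(u^3).\tag{A.1}$$

Also $|\psi'(t)-1|\le C\min(1,t^2)$. With $\mu_r=\mathrm E\epsilon^r$, it follows that $F(h)=1+O(\lambda)$ and

$$G(h)-\sigma^2F(h)^2=c_1\lambda+c_2\lambda^2+O(\lambda^3),\tag{A.2}$$

where

$$c_1=-2a(\mu_4-3\mu_2^2),\qquad c_2=(a^2+2a_2)\mu_6-9a^2\mu_2^3-10a_2\mu_2\mu_4.$$

Thus in (2.5) either $j=1$ and $c=c_1$, or $j=2$, $c_1=0$ and $c=c_2$.

**Lemma A.1.** *Assume (A3)–(A7).*

*(a) For each finite $H$, $\hat G-G$ and $\hat F-F$ are $o_p(1)$ on $[\underline h,H]$. This part needs no moment condition.*

*(b) Let $\eta_n\to0$ be nonrandom. For $\lambda\le\eta_n$,*

$$\hat V(h)-\hat\mu_2=\{1+o_p(1)\}\{\hat c_1\lambda+\hat c_2\lambda^2+\Omega(h)+O_p(\lambda^3+\tau)\}.$$

*Here $\hat\mu_2=\sigma^2+o_p(\tau^{1/3})$, $\hat c_1=c_1+o_p(\tau^{1/3})$ and $\hat c_2=c_2+o_p(1)$, and none of them depends on $h$.*

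*(c) If $V(h)>\sigma^2$ for $\underline h\le h<\infty$, then $\hat\lambda=o_p(1)$.*

**Proof.** (a) For $h\in[\underline h,H]$, the functions $\psi_h^2$ and $\psi_h'$ are uniformly bounded and uniformly Lipschitz. Replacing every $\hat\epsilon_i$ by $\epsilon_i$ therefore costs $O(\tau+n^{-1}\sum|\Delta_i|)$. The uniform law of large numbers gives the claim.

(b) Let $\hat\mu_r=n^{-1}\sum_{i\notin\mathcal O}\hat\epsilon_i^r$, so that $\hat\mu_8=O_p(1)$. For $r=2,4$, the Cauchy–Schwarz inequality gives

$$n^{-1}\sum_{i=1}^n|(\epsilon_i+\Delta_i)^r-\epsilon_i^r|=o_p(\tau^{1/3}),\qquad n^{-1}\sum_{i\in\mathcal O}\epsilon_i^r=O_p(\tau^{1/2}).$$

The sampling error is $O_p(n^{-1/2})$, and $n^{-1/2}\le\tau^{1/2}$. Hence $\hat\mu_r=\mu_r+o_p(\tau^{1/3})$. Hölder's inequality gives $\hat\mu_6=\mu_6+o_p(1)$ in the same way. By (A.1),

$$\hat G=\hat\mu_2-2a\hat\mu_4\lambda+(a^2+2a_2)\hat\mu_6\lambda^2+\Omega(h)+O_p(\lambda^3),$$

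$$\hat F=1-3a\hat\mu_2\lambda+5a_2\hat\mu_4\lambda^2+O_p(\lambda^3+\tau).$$

Substitute these in $\hat V-\hat\mu_2=(\hat G-\hat\mu_2\hat F^2)/\hat F^2$, and define $\hat c_1,\hat c_2$ by replacing $\mu_r$ with $\hat\mu_r$ in $c_1,c_2$.

(c) On $[\underline h,H]$, the continuous function $G-\sigma^2F^2$ has a positive minimum. By (a), $\hat V$ exceeds $\sigma^2$ there by a fixed amount, with probability tending to one. At $h=\min(\bar h_n,\tau^{-1/4})$ we have $\Omega(h)\le C\tau^{1/2}$, so (b) gives $\hat V(h)=\sigma^2+o_p(1)$. Hence $\hat h_2>H$ with probability tending to one. □

The next lemma is deterministic and controls all configurations of outliers at once. Put $\xi_t(\zeta)=|\zeta|w(t\zeta^2)$. For a finitely supported probability measure $Q$, define

$$J(t)=ct^j+\int\xi_t^2\,dQ.$$

**Lemma A.2.** *Let $w$ be convex and satisfy (A5). Then $0<A_j<\infty$. If $0\le t\le M$, $0<\delta\le1$, $\eta\ge0$ and $J(t)\le J(t+\delta)+\eta$, then*

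$$\int\xi_t\,dQ\le\{A_j(jc+\eta\delta^{-j})\}^{1/q}+\{jc(M+1)^{j-1}\delta+\eta\}^{1/2}.$$

**Proof.** Since $w$ is convex and tends to zero, $w'<0$ wherever $w>0$. The area under the tangent at $u$ gives $w(u)^2/\{2|w'(u)|\}\le\int_0^\infty w$. As $w$ and $uw(u)$ are bounded, $A_j$ is finite.

Put $s=t+\delta$. By hypothesis,

$$B:=\int(\xi_t^2-\xi_s^2)\,dQ\le c(s^j-t^j)+\eta\le jcs^{j-1}\delta+\eta.$$

The function $w^2$ is convex, so

$$\xi_t^2-\xi_s^2\ge2\delta\,\zeta^4(w|w'|)(s\zeta^2).$$

The definition of $A_j$ gives

$$\xi_s^q=s^{1-j}\zeta^4(s\zeta^2)^{j-1}w(s\zeta^2)^{2j+2}\le2A_js^{1-j}\zeta^4(w|w'|)(s\zeta^2).$$

Since $s\ge\delta$, we obtain

$$\int\xi_s^q\,dQ\le A_js^{1-j}B/\delta\le A_j(jc+\eta\delta^{-j}).$$

Finally, $0\le\xi_s\le\xi_t$, so $\int(\xi_t-\xi_s)^2dQ\le B$. Apply Jensen's inequality to both terms of $\xi_t=\xi_s+(\xi_t-\xi_s)$. □

The third lemma is the usual linearization of a local M-estimator (Fan and Jiang, 2000; Yao et al., 2012), made uniform over outliers and large bandwidths. Let $\tilde x_i=(x_i-x_0)/h_1$. Write $\hat m_v(y^*,h)$ for the fit with $h_2=h$, and $\hat m_v^{LS}$ for the least squares fit to the unaltered sample.

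**Lemma A.3.** *Assume (A1)–(A6), and let $\eta_n\to0$ be nonrandom. For $\lambda\le\eta_n$, with probability tending to one, (2.1) has a maximizer, and every maximizer satisfies*

$$\hat m_v(y^*,h)-\hat m_v^{LS}=\frac{v!}{f(x_0)Nh_1^v}\Big[\sum_{i\in\mathcal O}\{K_v^*(\tilde x_i)+o_p(1)\}\psi_h(\hat\epsilon_i)+O_p\Big(\eta_nN^{1/2}+k+\sum_{i\in\mathcal O}|\psi_h(\epsilon_i)|\Big)\Big].$$

*For $y^*=y$, the difference is $O_p(\eta_ns_n)$.*

**Proof.** Write $K_i=K(\tilde x_i)$ and $U_i=U(\tilde x_i)$. Then

$$S_n=N^{-1}\sum K_iU_iU_i^T=f(x_0)S+o_p(1).$$

Let $P$ be the Taylor polynomial of $m$ of degree $p$ at $x_0$. Put $r_i=m(x_i)-P(x_i)$ and $z_i=y_i^*-P(x_i)$. In the window, $r_i=O(h_1^{p+1})=O(N^{-1/2})$.

Write the fitted polynomial at $x_i$ as $P(x_i)+d^TU_i$, and put $\rho(t)=\int_0^t\psi$. For finite $h$, maximizing (2.1) is the same as minimizing

$$\mathcal L(d)=N^{-1}\sum K_i\,\rho\{(z_i-d^TU_i)/h\}.$$

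The function $\rho(t)$ lies between two positive multiples of $\min(t^2,1)$, so $\mathcal L(0)=O_p(\lambda+k/N)$. Suppose that $\mathcal L(d)\le\mathcal L(0)$. Using $\min\{(x+x')^2,1\}\le2\min(x^2,1)+2\min(x'^2,1)$, we get

$$\frac{\min(\lambda|d|^2,1)}{p+1}\,\frac{d^TS_nd}{|d|^2}\le N^{-1}\sum K_i\min\{\lambda(d^TU_i)^2,1\}\le C\mathcal L(0).$$

Hence minimizers exist and satisfy $\lambda|d|^2=O_p(\lambda+k/N)$.

The mean value theorem turns the estimating equation into

$$\tilde S_nd=N^{-1}\sum K_iU_i\psi_h(z_i),\qquad \tilde S_n=N^{-1}\sum\pi_iK_iU_iU_i^T,\tag{A.3}$$

where $\pi_i$ is a value of $\psi_h'$ between $z_i$ and $z_i-d^TU_i$. Since $|\pi_i-1|\le C\min(1,\lambda z_i^2+\lambda|d|^2)$, we have $\tilde S_n=S_n+O_p(\lambda+k/N)$. For $h=\infty$, (A.3) holds with $\pi_i=1$.

Put $\omega_\lambda(x)=\psi_h(x)-x$. The right side of (A.3) is $T_0+T_1+T_2$, where

$$T_0=N^{-1}\sum K_iU_i(\epsilon_i+r_i),\qquad T_1=N^{-1}\sum K_iU_i\,\omega_\lambda(\epsilon_i+r_i),$$

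$$T_2=N^{-1}\sum_{i\in\mathcal O}K_iU_i\{\psi_h(z_i)-\psi_h(\epsilon_i+r_i)\}.$$

Here $T_0=O_p(N^{-1/2})$, and $S_n^{-1}T_0$ is the least squares solution for the unaltered sample.

Since $|\omega_\lambda'(x)|\le C\lambda x^2$, deleting $r_i$ from $T_1$ costs $O_p(\eta_nN^{-1/2})$. Moreover, $\omega_\lambda(x)=\int_0^\lambda x^3w'(sx^2)\,ds$, and the integrand is odd in $x$. A variance bound therefore gives

$$\mathrm E\sup_{\lambda\le\eta_n}\Big|N^{-1}\sum K_iU_i\omega_\lambda(\epsilon_i)\Big|\le\int_0^{\eta_n}\mathrm E\Big|N^{-1}\sum K_iU_i\epsilon_i^3w'(s\epsilon_i^2)\Big|\,ds\le C\eta_nN^{-1/2}.$$

Thus $T_1=O_p(\eta_nN^{-1/2})$.

In the window, $z_i=\hat\epsilon_i+O_p(1)$, and $\psi_h$ is Lipschitz uniformly in $h$. The expansion now follows from

$$d-S_n^{-1}T_0=(\tilde S_n^{-1}-S_n^{-1})T_0+\tilde S_n^{-1}(T_1+T_2).$$

The last assertion follows by running the same proof with $\mathcal O$ empty. □

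**Proof of Theorem 2.1.** Put $\lambda_*=\tau^{1/(j+1)}$, so that $\lambda_*^{-1/2}=\tau^{-1/q}$. Write $t=\lambda/\lambda_*$ and $\hat t=\hat\lambda/\lambda_*$. Let $Q$ be the empirical law of $\zeta_i=\lambda_*^{1/2}\hat\epsilon_i$, $i\in\mathcal O$. Then $\lambda_*^{-j}\Omega(h)=\int\xi_t^2\,dQ$.

*Step 1: the selected bandwidth.* By Lemma A.1(c), there is a nonrandom $\eta_n\to0$ such that $\hat\lambda\le\eta_n$ for all $y^*$, with probability tending to one. We may take $\eta_n/\lambda_*\to\infty$. Lemma A.1(b) gives

$$\lambda_*^{-j}\{\hat V(h)-\hat\mu_2\}=J(t)+o_p(1)\{1+J(t)\},\qquad\lambda\le\eta_n.\tag{A.4}$$

Here we used $\tau/\lambda_*^j\to0$ and, when $j=2$, $\hat c_1=o_p(\lambda_*)$.

Because $\bar h_n\tau^{1/q}\to\infty$, every compact subset of $(0,\infty)$ eventually consists of admissible values of $t$. Also, for every $Q$,

$$ct^j\le J(t)\le ct^j+\|\psi\|_\infty^2/t.$$

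Comparison with $t=1$ in (A.4) shows that $\hat t\le M$ for a constant $M$, with probability tending to one. For any fixed $0<\delta<M'$, (A.4) then gives

$$J(\hat t)\le\min_{\delta\le t\le M'}J(t)+o_p(1).\tag{A.5}$$

*Step 2: the remainder.* Apply Lemma A.3 with $M\lambda_*$ in place of $\eta_n$, both to $y^*$ and to $y$. We have

$$\frac{\lambda_*N^{1/2}}{k\tau^{-1/q}}=\frac{\lambda_*^{3/2}N^{1/2}}{k}\le\frac{(\tau N)^{1/2}}k=\Big(\frac{h_1}k\Big)^{1/2}\to0.$$

Hölder's inequality gives

$$\sum_{i\in\mathcal O}|\epsilon_i|\le k^{7/8}\Big(\sum_{i=1}^n\epsilon_i^8\Big)^{1/8}=O_p(k\tau^{-1/8})=o_p(k\tau^{-1/q}).$$

Consequently,

$$\hat m_v(y^*)-\hat m_v(y)=\frac{v!\,\tau^{1-1/q}}{f(x_0)h_1^{v+1}}\Big[\frac1k\sum_{i\in\mathcal O}\{K_v^*(\tilde x_i)+o_p(1)\}\zeta_iw(\hat t\zeta_i^2)+o_p(1)\Big].\tag{A.6}$$

*Step 3: the upper bound.* By (A.5), Lemma A.2 applies at $t=\hat t$ with any fixed $\delta\in(0,1]$ and with $\eta=o_p(1)$. Hence

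$$\int\xi_{\hat t}\,dQ\le\gamma+C\delta^{1/2}+o_p(1).$$

As $\delta$ is arbitrary, (A.6) gives the upper bound in (2.6).

*Step 4: the lower bound.* Fix $u_0>0$ with $w(u_0)>0$. Define $t_0$ and $\zeta_0$ by

$$jc\,t_0^{j+1}=2u_0^2w(u_0)|w'(u_0)|,\qquad\zeta_0=(u_0/t_0)^{1/2}.$$

The function $J_0(t)=ct^j+\zeta_0^2w(t\zeta_0^2)^2$ is convex, and $J_0'(t_0)=0$. It is strictly convex near $t_0$, since $w|w'|$ is strictly decreasing where $w>0$. Thus $t_0$ is its unique minimizer.

Fix a small $\delta>0$ and an interval on which $K_v^*$ has constant sign and $|K_v^*|\ge\|K_v^*\|_\infty-\delta$. With probability tending to one, this interval contains at least $k$ of the $\tilde x_i$, because $k=o(N)$. Let $\mathcal O$ consist of the first $k$ such indices, and set $y_i^*=\zeta_0\tau^{-1/q}$ for $i\in\mathcal O$.

By (A1) and (A6), $\zeta_i=\zeta_0+o_p(1)$. Hence $J=J_0+o_p(1)$ uniformly on bounded intervals, and (A.5) gives $\hat t\to t_0$ in probability. Each $\zeta_iw(\hat t\zeta_i^2)$ in (A.6) therefore tends to $\zeta_0w(u_0)$, and

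$$\{\zeta_0w(u_0)\}^q=jc\,\frac{u_0^{j-1}w(u_0)^{2j+1}}{2|w'(u_0)|}.$$

Taking the supremum over $u_0$ and letting $\delta\downarrow0$ completes the proof. □

**Proof of Corollaries 2.1 and 3.1.** For normal errors, $\mathrm E\{\epsilon\psi_h(\epsilon)\}=\sigma^2F(h)$. For every kernel satisfying (A5) and every finite $h$, it follows that

$$G(h)-\sigma^2F(h)^2=\mathrm E\{\psi_h(\epsilon)-F(h)\epsilon\}^2>0,\tag{A.7}$$

because $\psi_h$ is bounded and not identically zero. In (A.2), $c_1=0$ and $c_2=6a^2\sigma^6$. A convex weight has $a>0$, so (2.5) holds with $j=2$. This gives the formula in Corollary 3.1. Convexity also gives $|w'|\le a$ and $w(u)\ge1-au$. Evaluation at $u=1/(6a)$ proves the lower bound.

For the Gaussian kernel,

$$a=\tfrac12,\qquad A_2=\sup_u ue^{-2u}=\frac1{2e},\qquad A_1=\sup_u e^{-u}=1.$$

This proves Corollary 2.1(a). Part (b) follows because $c_1=|\kappa_4|$.

If $\epsilon$ is uniform on $[-r,r]$, then $\kappa_4=-6\sigma^4/5$ and $F(h)=w(r^2/h^2)$. A convex weight is strictly decreasing where it is positive, so $G(h)>\sigma^2w(r^2/h^2)^2$. Hence (2.5) holds with $j=1$ for every convex weight. □

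**Proof of Theorem 2.2.** For $h\ge H$, we have $\hat G(h)\ge\hat G(H)$ and

$$|\hat F(h)|\le1+Cn^{-1}\sum\min(1,\hat\epsilon_i^2/H^2).$$

As in Lemma A.1(a), these bounds converge to $G(H)$ and $1+C\,\mathrm E\min(1,\epsilon^2/H^2)$. The two limits tend to $\sigma^2$ and 1 as $H\to\infty$. Since $\hat V(h')\to V(h')<\sigma^2$, there is a finite $H$ such that $\hat h_2\le H$ for all $y^*$, with probability tending to one.

Now let $h\in[\underline h,H]$, and use the notation of the proof of Lemma A.3. Replacing $z_i$ by $\epsilon_i$ changes $\mathcal L$ by $O_p(h_1^{p+1}+k/N)$. The function $\rho\{(\epsilon-d^TU)/h\}$ is a mixture of the indicators of $\{|\epsilon-d^TU|>ht\}$, and these sets form a Vapnik–Chervonenkis class. Therefore, uniformly in $d$ and $h$,

$$\mathcal L(d)\to f(x_0)\int K(x)\,\bar\rho_h\{d^TU(x)\}\,dx,\qquad\bar\rho_h(t)=\mathrm E\rho\{(\epsilon-t)/h\}.$$

By strict unimodality, $\bar\rho_h(t)$ is strictly increasing in $|t|$. The limit thus increases strictly along rays from $d=0$, and it is continuous in $(d,h)$. Hence minimizers exist and are $o_p(1)$.

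In (A.3) we then have $\tilde S_n=F(h)f(x_0)S+o_p(1)$. Integration by parts shows that $F(h)>0$, so $F$ is bounded away from zero on $[\underline h,H]$. The right side of (A.3) equals

$$N^{-1}\sum K_iU_i\psi_h(\epsilon_i)+O_p(N^{-1/2}+k/N).$$

The derivative $\partial\psi_h/\partial h$ is odd and bounded, by (A5). The integration argument used for $T_1$ therefore shows that the first term is $O_p(N^{-1/2})$, uniformly in $h$. Hence $d=O_p(N^{-1/2}+k/N)$ for every $y^*$, including $y$. □

**Proof of Theorem 3.1.** By (A.7) and Lemma A.1(c), $\hat\lambda=o_p(1)$. Lemma A.3 therefore applies with some $\eta_n\to0$, and the term in $\eta_n$ contributes $o_p(s_n)$.

(a) Choose $H\ge\max(1,\underline h)$ such that $1/2\le F(h)\le2$ for $h\ge H$. Restrict the expectation in (A.7) to $|\epsilon|\ge4\|\psi\|_\infty h$. This gives a constant $C_1$ with

$$G(h)-\sigma^2F(h)^2\ge e^{-C_1h^2},\qquad h\ge H.$$

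Put $h_0=l_n/(2C_1^{1/2})$. The right side is at least $\tau^{1/4}$ on $[H,h_0]$.

On this range, the suprema and Lipschitz constants of $\psi_h^2$ and $\psi_h'$ are $O(l_n^2)$. The $L_1$ distance between the empirical and true distribution functions of the $\epsilon_i$ is $O_p(n^{-1/2})$. Together with (A6), this shows that $\hat G-G$ and $\hat F-F$ are $O_p(l_n^2\tau^{1/3})$. Hence, with probability tending to one,

$$\hat V(h)\ge\sigma^2+\tau^{1/4}/10,\qquad H\le h\le h_0.$$

Choose $t_1>0$ with $w(4t_1^2)\ge1/2$. Take $\mathcal O$ as in Step 4 above, and set $y_i^*=t_1h_0$ for $i\in\mathcal O$. Then

$$\hat V(\infty)=\hat\mu_2+\Omega(\infty)=\sigma^2+o_p(\tau^{1/3}).$$

With probability tending to one, therefore, $\hat h_2>h_0$ and $\psi_{\hat h_2}(\hat\epsilon_i)\ge t_1h_0/3$ for all $i\in\mathcal O$. The set $\mathcal O$ depends only on the design, so $\sum_{i\in\mathcal O}|\epsilon_i|=O_p(k)$. Lemma A.3 gives (a).

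(b) Now put $h_0=4\sigma l_n$. The normal tail bound and Markov's inequality give

$$n^{-1}\sum_{i=1}^n(1+\epsilon_i^2)\,1\{|\epsilon_i|>h_0/2\}=O_p(\tau).\tag{A.8}$$

With probability tending to one, $\max_i|\Delta_i|\le h_0/2$. On this event, if $i\notin\mathcal O$ and $|\hat\epsilon_i|>h_0$, then $|\epsilon_i|>h_0/2$ and $|\hat\epsilon_i|\le2|\epsilon_i|$.

For $h\ge h_0$, the score $\psi_h$ is the identity on $[-h_0,h_0]$. Thus $\hat G=\hat\mu_2+\Omega(h)+O_p(\tau)$ and $\hat F=1+O_p(\tau)$, so that

$$\hat V(h)=\hat\mu_2+\{1+o_p(1)\}\Omega(h)+O_p(\tau).$$

If $\hat h_2\ge h_0$, comparison with $h_0$ gives $\Omega(\hat h_2)=O_p(\tau l_n^2)$. If $\hat h_2<h_0$, the same bound follows from $|\psi_h|\le\|\psi\|_\infty h$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in\mathcal O}|\psi_{\hat h_2}(\hat\epsilon_i)|=O_p(kl_n).$$

By (A.8), $\sum_{i\in\mathcal O}|\epsilon_i|=O_p(kl_n)$ as well. Lemma A.3 gives (b). □

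**Proof of Theorem 3.2.** Combine Lemmas A.1(c) and A.3 with the bound $|\psi_{\hat h_2}|\le\|\psi\|_\infty\bar h_n$. □

It remains to show that (A6) can be met. The following pilot covers the whole range of $k$ in Section 2.3.

**Lemma A.4.** *Let $X$ take values in $[0,1]$, with a Lipschitz density bounded away from zero, and let $m\in C^2[0,1]$. Let $\epsilon$ be independent of $X$, with a symmetric density that is positive and Lipschitz near 0. Divide $[0,1]$ into bins of equal length $b\asymp n^{-1/5}$. Let $\hat m_I$ interpolate the bin medians linearly between bin centers, with linear extension at both ends. Then (A6) holds whenever $1\le k=o(n^{4/5})$.*

**Proof.** Consider a bin with center $c_l$. Conditionally on $X$ lying in this bin, $m(X)-m(c_l)$ has mean and second moment $O(b^2)$. For small $|t|$, the conditional probability that $Y\le m(c_l)+t$ is therefore $P(\epsilon\le t)+O(b^2)$.

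With probability tending to one, every bin contains of the order of $nb$ points. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, all the empirical distribution functions of the bins have error $O_p[\{\log n/(nb)\}^{1/2}]$. Altering $k_l$ responses in bin $l$ adds $O_p\{k_l/(nb)\}=o_p(1)$. The median of that bin is thus

$$m(c_l)+O_p\big[b^2+\{\log n/(nb)\}^{1/2}+k_l/(nb)\big],$$

uniformly in $l$ and $y^*$. Interpolation adds $O(b^2)$. Hence $\max_i|\Delta_i|=o_p(1)$. Since $\sum_lk_l^2\le k^2$, $\tau\ge1/n$ and $\tau=o(b)$,

$$n^{-1}\sum_i\Delta_i^2=O_p(n^{-4/5}\log n+\tau^2/b)=o_p(\tau^{2/3}).\qquad\square$$
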